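\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

\title{Bandits with Switching Costs: A Short Proof of the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Gan's theorem that the $K$-armed adversarial bandit problem with horizon~$T$ and unit switching costs has minimax regret
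\begin{equation*}
 \Theta\!\left(\min\left\{T,
 \frac{K^{1/3}T^{2/3}}{\log^{2/3}(2+T/K)}\right\}\right)\,.
\end{equation*}
In each block, the learner draws two arms independently and tosses a coin. On heads it compares the arms, using a random row of an orthogonal matrix to weight its average losses over long cells. On tails it may take one loss-triggered detour, which lasts until the end of a cell. Orthogonality and Cauchy--Schwarz bound the variance of the comparison, and expanding a square gives the gain from the detour. No multiscale kernel estimates are needed. For the lower bound, one version of the multiscale random walk covers all~$T$ and~$K$.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A bandit learner sees only the loss of the arm it plays, so it must move between two arms in order to compare them. When every move is charged, the regret depends on how much can be learned from one switch. Gan~\cite{gan} recently determined this regret up to a constant factor, and found that the usual strategy of holding one arm in each block loses a power of a logarithm. This paper gives a simpler proof of that result.

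Let~$T\ge1$ and~$K\ge2$ be integers known to the learner. A table of losses~$\ell_{t,a}\in[0,1]$, with~$t\in[T]$ and~$a\in[K]$, is fixed before play begins. In round~$t$, a randomized learner~$\mathcal A$ selects an arm~$A_t$ on the basis of what it has seen, and then sees and pays~$\ell_{t,A_t}$. Its regret and its expected number of switches are
\begin{equation*}
 R_T(\mathcal A,\ell)=\E\sum_{t=1}^T\ell_{t,A_t}-\min_a\sum_{t=1}^T\ell_{t,a},
 \qquad
 S_T(\mathcal A,\ell)=\E\sum_{t=2}^T\ind_{\{A_t\ne A_{t-1}\}}\,.
\end{equation*}
The value of the game is~$\mathcal V_{T,K}=\inf_{\mathcal A}\sup_\ell\bigl(R_T(\mathcal A,\ell)+S_T(\mathcal A,\ell)\bigr)$.

For~$K\le T$, blocking gives~$\mathcal V_{T,K}=O(K^{1/3}T^{2/3})$~\cite{ab09,at}, and Dekel, Ding, Koren and Peres~\cite{ddkp} proved a lower bound that is smaller by a factor of~$\log T$. The following theorem closes the gap.

\begin{theorem}[Gan~\cite{gan}]\label{thm:cost}
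Let
\begin{equation*}
 G_{T,K}=\min\left\{T,\frac{K^{1/3}T^{2/3}}{\log^{2/3}(2+T/K)}\right\}\,.
\end{equation*}
Then~$cG_{T,K}\le\mathcal V_{T,K}\le CG_{T,K}$ for all~$T\ge1$ and~$K\ge2$, where~$c,C>0$ are universal.
\end{theorem}

\paragraph{A simpler learner suffices.}
Most of the work in~\cite{gan} goes into the upper bound. We keep its plan: put large weights on observations close to a switch, pay for the excess variance with loss-triggered detours, and pass the estimates to a Tsallis update. We carry out the plan with a different learner, which avoids the three technical parts of the original proof.

First, our weights are a row of an orthogonal matrix, and they act on averages over long cells instead of single rounds. A detour then gains so much that Cauchy--Schwarz is accurate enough for the variance. This replaces the frequency-by-frequency estimates of dyadic kernels in~\cite[Lemmas~3--5]{gan}, and the law of the detour length that was tailored to them. Second, a block holds either a comparison or a detour, never both. No observation has to be protected, and the clipping and wrap-around errors of~\cite[Lemma~6]{gan} do not arise. Third, the gain also covers the importance weights of rarely played arms, so both arms can be drawn from the same distribution. This removes the unequal splits, their rounding and their normalization~\cite[Lemmas~8 and~9]{gan}. Section~\ref{sec:upper} contains the argument. We do not optimize constants, and our~$C$ is much larger than the value~$310$ obtained in~\cite{gan}.

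The lower bound, in Section~\ref{sec:lower}, uses the method of~\cite{ddkp,gan} and needs no new idea. We prove it in full, in a form that includes the case~$K>T$. Beyond elementary inequalities, the only facts we use without proof are Pinsker's inequality, the chain rule for relative entropy, and the relative entropy of two Gaussians.

\section{Related work}\label{sec:related}

\paragraph{Bandits with switching costs.}
Arora, Dekel and Tewari~\cite{adt12} obtained regret of order~$T^{2/3}$ by running a bandit algorithm on blocks. Altschuler and Talwar~\cite{at} and Rouyer, Seldin and Cesa-Bianchi~\cite{rsc} gave bounds of order~$K^{1/3}T^{2/3}$. Cesa-Bianchi, Dekel and Shamir~\cite{cds13} showed that the exponent~$2/3$ is necessary for unbounded losses, and Dekel, Ding, Koren and Peres~\cite{ddkp} introduced the multiscale random walk to handle bounded ones. Gan~\cite{gan} sharpened both sides. The detour, and the observation that it earns a covariance, come from that paper. Resampling after a large loss also appears, for a different purpose, in the shrinking dartboard algorithm of Geulen, V\"ocking and Winkler~\cite{gvw}. For general feedback graphs, see Cesa-Bianchi et al.~\cite{graphs26}.

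\paragraph{Tsallis-INF and relative feedback.}
Our update across blocks is the forecaster of Audibert and Bubeck~\cite{ab09}, and Lemma~\ref{lem:tsallis} is its standard second-order bound; see also Zimmert and Seldin~\cite{tsallis}. Drawing two arms from one distribution and importance weighting their difference is the approach of Gajane, Urvoy and Cl\'erot~\cite{guc15} to dueling bandits.

\paragraph{The discrete Hilbert transform.}
Our weight matrix is a finite form of the Riesz--Titchmarsh transform, whose kernel is~$1/(\pi(r+1/2))$; see Ba\~nuelos and Kwa\'snicki~\cite{bk22}. The cosecant sum~$\Lambda$ below occurs in Mathias's bounds for triangular truncation of matrices~\cite{mathias}. The properties in Lemma~\ref{lem:weights} are classical, and only their use here is new.

\section{The upper bound}\label{sec:upper}
\subsection{Key ideas}

Consider a block of~$B$ rounds, cut into~$n$ cells of~$m$ rounds each. Let~$x_a\in[0,1]^n$ list the average losses of arm~$a$ in the cells. We want to estimate the difference between the block losses of two sampled arms~$I,J$ with variance~$O(B^2/\log^2B)$, in place of the trivial~$O(B^2)$.

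\paragraph{Comparing with an orthogonal matrix.}
Given a unit vector~$w\in\mathbb R^n$, play~$I$ in the cells where~$w$ is positive and~$J$ in the others. Weighting the observed cell averages by~$w$ gives
\begin{equation}\label{eq:split}
 W=\langle w,x_J\rangle+\langle w^+,x_I-x_J\rangle\,,
\end{equation}
where~$w^+$ is the positive part of~$w$. There is an orthogonal matrix whose rows change sign at most once and whose columns all have the same~$\ell_1$ norm, of order~$\log n$. Take~$w$ to be a random row with a random sign. The mean of~$W$ is then the average loss gap, amplified by a factor of order~$\log n$. Its second moment is only~$O(1+\|x_I-x_J\|^2)$, where~$\|\cdot\|$ is the Euclidean norm.

\paragraph{Long cells and detours.}
It remains to pay for~$V=\E\|x_I-x_J\|^2$. If~$V$ is large, then an arm that is bad in one round tends to be bad throughout the cell. Leaving it for the rest of the cell after seeing a large loss saves about~$m^2V/B$. On the other side, importance weighting inflates the cost of~$V$ by at most~$\sqrt B$, once a fraction of order~$1/B$ of uniform exploration is added. We therefore choose~$m^2/B=\sqrt B$, that is,~$m=n^3$. Cells this long lose only a constant factor in the amplification, since~$\log n=\frac14\log B$.

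\subsection{The algorithm}
Fix an integer~$n\ge1$ and put~$m=n^3$ and~$B=n^4$. Cut time into~$Q=\lceil T/B\rceil$ blocks, each made of~$n$ consecutive cells of~$m$ rounds. The learner completes the last block with imaginary rounds in which all losses are zero. These rounds do not affect the regret and cannot lower the number of switches. Define
\begin{equation}\label{eq:matrix}
 M_{uk}=\frac1{n\sin\bigl(\pi(k-u+\frac12)/n\bigr)}\quad(u,k\in[n]),
 \qquad
 \Lambda=\sum_{k=1}^nM_{1k}\,.
\end{equation}

\paragraph{Block routine.}
Each block is played by Algorithm~\ref{alg:block}, with fresh randomness for every draw.

\begin{algorithm}[H]
\caption{One block}\label{alg:block}
\begin{algorithmic}[1]
\Require A distribution~$q$ on~$[K]$
\State Draw~$I$ and~$J$ independently from~$q$, and toss a fair coin
\If{heads} \Comment{comparison}
 \State Draw a uniform row of~$M$ and multiply it by a uniform sign to get~$w$
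 \State For~$k=1,\ldots,n$, play~$I$ throughout cell~$k$ if~$w_k>0$, and~$J$ otherwise
 \State \Return $W=\sum_kw_kY_k$, where~$Y_k$ is the average loss seen in cell~$k$
\Else \Comment{detour}
 \State Draw a uniform round~$\tau$ of the block, and play~$I$ up to and including~$\tau$
 \State With probability~$\ell_{\tau,I}$, play~$J$ for the rest of the cell containing~$\tau$
 \State Play~$I$ in all remaining rounds
 \State \Return $W=0$
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Sampling and update.}
For~$y\in\mathbb R^K$, let~$p(y)$ be the distribution with~$p(y)_a=(\lambda-y_a)^{-2}$, where~$\lambda=\lambda(y)$ is the unique number above~$\max_ay_a$ for which these entries sum to one. Write~$e_a$ for a coordinate vector and~$\mathbf1$ for the all-ones vector. Start from~$y_1=0$. In block~$b$, run Algorithm~\ref{alg:block} with
\begin{equation}\label{eq:q}
 q_b=\left(1-\frac1{2B}\right)p_b+\frac{\mathbf1}{2BK},
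 \qquad p_b=p(y_b)\,.
\end{equation}
Using its first arm~$I$ and its output~$W$, set
\begin{equation}\label{eq:update}
 g_b=\frac{4BW}{\Lambda\,q_{b,I}}\,e_I,
 \qquad y_{b+1}=y_b-\eta g_b,
 \qquad\text{where}\quad \eta=\frac{\Lambda^2}{512\sqrt K\,B^2}\,.
\end{equation}

\subsection{Estimates within a block}

Throughout the analysis the loss table is fixed, and~$\E_b$ denotes expectation given everything that happened before block~$b$. We drop the index~$b$ from other symbols when only one block is involved. As above,~$x_a\in[0,1]^n$ is the vector of cell averages of arm~$a$. Set
\begin{equation*}
 D_a=m\langle\mathbf1,x_a\rangle,
 \qquad D=(D_a)_{a\in[K]},
 \qquad V=\E_b\|x_I-x_J\|^2\,.
\end{equation*}
Thus~$D_a\in[0,B]$ is the loss of arm~$a$ over the block.

\begin{lemma}[Weights]\label{lem:weights}
The matrix~$M$ is orthogonal, each row changes sign at most once, and~$\sum_u|M_{uk}|=\Lambda$ for every~$k$. Moreover,~$\pi^{-1}\log(2n+1)\le\Lambda\le\sqrt n$.
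\end{lemma}

\begin{proof}
For real~$z$, consider the unit vector~$v_z=n^{-1/2}(e^{\pi\mathrm i(2j+1)z/n})_{j=0}^{n-1}$ in~$\mathbb C^n$. For~$0<|r|<n$, summing a geometric series gives
\begin{equation*}
 \langle v_{z+r},v_z\rangle
 =\frac1n\sum_{j=0}^{n-1}e^{\pi\mathrm i(2j+1)r/n}
 =\frac{e^{2\pi\mathrm ir}-1}{2\mathrm in\sin(\pi r/n)}\,.
\end{equation*}
This vanishes for integer~$r$, so~$(v_k)_{k\in[n]}$ and~$(v_{u-1/2})_{u\in[n]}$ are orthonormal bases. The same formula gives~$\langle v_k,v_{u-1/2}\rangle=\mathrm iM_{uk}$. Hence~$\mathrm iM$ is unitary and~$M$ is orthogonal.

The entry~$M_{uk}$ is positive for~$k\ge u$ and negative for~$k<u$. Its absolute value depends only on~$k-u$ modulo~$n$, so every column has the same~$\ell_1$ norm as the first row, namely~$\Lambda$. That row is a unit vector, so~$\Lambda\le\sqrt n$. Finally,~$\sin\theta\le\theta$ gives~$\pi\Lambda\ge\sum_{k=1}^n(k-\frac12)^{-1}\ge\int_{1/2}^{n+1/2}dz/z=\log(2n+1)$.
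\end{proof}

\begin{lemma}[Moments of the comparison]\label{lem:moments}
The output of Algorithm~\ref{alg:block} satisfies~$|W|\le\sqrt n$ and
\begin{equation*}
 \E_b[W\mid I,J]=\frac{\Lambda}{4B}(D_I-D_J),
 \qquad
 \E_b[W^2\mid I,J]\le1+\|x_I-x_J\|^2\,.
\end{equation*}
\end{lemma}

\begin{proof}
Condition on~$I,J$ and on heads, so that~\eqref{eq:split} holds. Since~$\|w\|=1$ and~$Y\in[0,1]^n$, we have~$|W|\le\sqrt n$. The random sign and Lemma~\ref{lem:weights} give~$\E w=0$ and~$\E w^+=\frac{\Lambda}{2n}\mathbf1$. The mean of~$W$ is therefore~$\frac{\Lambda}{2nm}(D_I-D_J)$. By orthogonality and Cauchy--Schwarz,
\begin{equation*}
 \E\langle w,x_J\rangle^2=\frac{\|Mx_J\|^2}{n}=\frac{\|x_J\|^2}{n}\le1,
 \qquad
 \langle w^+,x_I-x_J\rangle^2\le\|x_I-x_J\|^2\,.
\end{equation*}
So the second moment of~$W$ is at most~$2+2\|x_I-x_J\|^2$. On tails~$W=0$, which halves both moments.
\end{proof}

\subsection{Gain from a detour}

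\begin{lemma}[Block loss]\label{lem:loss}
With~$t$ ranging over the rounds of the block,
\begin{equation*}
 \E_b\sum_t\ell_{t,A_t}\le\langle q,D\rangle+\frac{1-n^2V}{8}\,.
\end{equation*}
\end{lemma}

\begin{proof}
On heads, every action has law~$q$, and the expected loss is~$\langle q,D\rangle$. For tails, put~$\delta_t=\ell_{t,I}-\ell_{t,J}$, and write~$s\prec t$ if~$s<t$ and the two rounds share a cell. Given~$I,J$, a detour starts after round~$s$ with probability~$\ell_{s,I}/B$, and it then saves~$\delta_t$ in each round~$t\succ s$. The expected loss on tails is thus
\begin{equation*}
 \langle q,D\rangle-\frac1B\sum_{s\prec t}\E_b[\ell_{s,I}\delta_t]
 =\langle q,D\rangle-\frac1{2B}\sum_{s\prec t}\E_b[\delta_s\delta_t]\,.
\end{equation*}
The equality holds because exchanging~$I$ and~$J$ shows that~$\E_b[\ell_{s,I}\delta_t]=-\E_b[\ell_{s,J}\delta_t]$. The sum of~$\delta_t$ over cell~$k$ is~$m(x_{I,k}-x_{J,k})$. Squaring and adding over the cells gives
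\begin{equation*}
 2\sum_{s\prec t}\delta_s\delta_t
 =m^2\|x_I-x_J\|^2-\sum_t\delta_t^2
 \ge B\bigl(n^2\|x_I-x_J\|^2-1\bigr)\,,
\end{equation*}
since~$m^2=Bn^2$ and~$|\delta_t|\le1$. Hence the expected loss on tails is at most~$\langle q,D\rangle+(1-n^2V)/4$. Average the two cases.
\end{proof}

\subsection{Bounds for the Tsallis updates}

The first lemma is the usual potential argument~\cite{ab09,tsallis}. The second shows that its quadratic term contains~$V$ with the coefficient that the detour supplies.

\begin{lemma}[Tsallis updates]\label{lem:tsallis}
If~$\eta\sqrt{p_{b,a}}\,|g_{b,a}|\le1/2$ for all~$b$ and~$a$, then for every arm~$i$,
\begin{equation*}
 \sum_{b=1}^Q\langle p_b-e_i,g_b\rangle
 \le\frac{2\sqrt K}{\eta}+2\eta\sum_{b=1}^Q\sum_ap_{b,a}^{3/2}g_{b,a}^2\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let~$\Psi(y)$ be the minimum of~$\lambda+\sum_a(\lambda-y_a)^{-1}$ over~$\lambda>\max_ay_a$. This convex function of~$\lambda$ has zero derivative at~$\lambda(y)$, so the minimum is attained there. In one block, put~$z_a=\eta\sqrt{p_a}\,g_a$. Then~$\lambda(y)-(y_a-\eta g_a)=(1+z_a)/\sqrt{p_a}>0$, so~$\lambda(y)$ is also admissible for~$y-\eta g$. As~$(1+z)^{-1}\le1-z+2z^2$ for~$z\ge-1/2$,
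\begin{equation*}
 \Psi(y-\eta g)-\Psi(y)
 \le\sum_a\sqrt{p_a}\left(\frac1{1+z_a}-1\right)
 \le-\eta\langle p,g\rangle+2\eta^2\sum_ap_a^{3/2}g_a^2\,.
\end{equation*}
Sum over the blocks, and use~$\Psi(0)=2\sqrt K$ and~$\Psi(y_{Q+1})\ge y_{Q+1,i}=-\eta\sum_bg_{b,i}$.
\end{proof}

\begin{lemma}[Block update]\label{lem:update}
The update~\eqref{eq:update} meets the hypothesis of Lemma~\ref{lem:tsallis}, and
\begin{equation*}
 \E_bg=D-\langle q,D\rangle\mathbf1,
 \qquad
 2\eta\,\E_b\sum_ap_a^{3/2}g_a^2\le\frac{1+n^2V}{8}\,.
\end{equation*}
\end{lemma}

\begin{proof}
By~\eqref{eq:q} and the arithmetic-geometric mean inequality,~$q_a\ge\frac{p_a}2+\frac1{2BK}\ge\sqrt{p_a/(BK)}$. Hence
\begin{equation}\label{eq:pq}
 p_a\le2q_a,\qquad\sqrt{p_a}\le n^2\sqrt K\,q_a\,.
\end{equation}
The second bound gives~$\eta\sqrt{p_I}\,|g_I|\le\Lambda|W|/(128n^2)\le1/2$, because~$\Lambda$ and~$|W|$ are at most~$\sqrt n$. The other coordinates of~$g$ are zero.

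Lemma~\ref{lem:moments} gives~$\E_bg_a=(4B/\Lambda)\,\E_b[W\mid I=a]=D_a-\langle q,D\rangle$. Together with~\eqref{eq:pq}, it also gives
\begin{align*}
 2\eta\,\E_b\sum_ap_a^{3/2}g_a^2
 &=\frac1{16\sqrt K}\sum_a\frac{p_a^{3/2}}{q_a}\,\E_b[W^2\mid I=a]\\
 &\le\frac1{8\sqrt K}\sum_a\sqrt{p_a}\,\bigl(1+\E_b\|x_a-x_J\|^2\bigr)
 \le\frac18+\frac{n^2}8\sum_aq_a\,\E_b\|x_a-x_J\|^2\,.
\end{align*}
In the last step we used~$\sum_a\sqrt{p_a}\le\sqrt K$. The final sum equals~$V$.
\end{proof}

\subsection{Proof of the regret bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}]
Let~$i$ be a best arm. By~\eqref{eq:q} and the formula for~$\E_bg$, each block satisfies
\begin{equation*}
 \langle q,D\rangle-D_i\le\frac12+\langle p-e_i,D\rangle
 =\frac12+\E_b\langle p-e_i,g\rangle\,.
\end{equation*}
Insert this in Lemma~\ref{lem:loss}, sum over the blocks, and apply Lemmas~\ref{lem:tsallis} and~\ref{lem:update}. The terms in~$V$ cancel:
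\begin{equation*}
 R_T\le\frac{2\sqrt K}{\eta}
 +\sum_{b=1}^Q\E\left[\frac12+\frac{1-n^2V_b}{8}+\frac{1+n^2V_b}{8}\right]
 =\frac{2\sqrt K}{\eta}+\frac{3Q}{4}\,.
\end{equation*}
A comparison makes at most one switch and a detour at most two. Counting the block boundaries,~$S_T\le3Q$. So for every~$n\ge1$,
\begin{equation}\label{eq:tradeoff}
 R_T+S_T\le1024\,\frac{KB^2}{\Lambda^2}+4Q\,.
\end{equation}

It remains to choose~$n$. Put~$L=\log(2+T/K)$ and~$\beta=(TL^2/K)^{1/3}$, so that~$G_{T,K}=\min\{T,T/\beta\}$. If~$\beta\le1$, a learner that never switches has cost at most~$T=G_{T,K}$. Suppose~$\beta>1$. Then~$L\ge1$, since~$L<1$ would force~$T/K<1$ and~$\beta<1$. Take~$n=\lfloor\beta^{1/4}\rfloor$, so that~$\beta/16\le B\le\beta$. We have
\begin{equation*}
 2+T/K\le2+\beta^3\le2+(n+1)^{12}\le(2n+1)^{12}\,,
\end{equation*}
and Lemma~\ref{lem:weights} gives~$L\le12\pi\Lambda$. Also~$L\le\log(2+T/2)\le T$, so~$\beta\le T$ and~$Q\le16T/\beta+1\le17T/\beta$. Since~$K\beta^2/L^2=T/\beta$, the right side of~\eqref{eq:tradeoff} is at most~$\bigl(1024(12\pi)^2+68\bigr)\,T/\beta$.
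\end{proof}

\section{The multiscale lower bound}\label{sec:lower}

We hide a slightly better arm under the multiscale random walk of~\cite{ddkp}. As in~\cite{gan}, the walk is started afresh up to~$K$ times, and clipping is controlled one round at a time.

\subsection{The loss experiments}
In this section the rounds are numbered~$0,\ldots,T-1$. Let~$d$ be the least positive integer with~$2^{d-1}\ge T/K$. Call a round a \emph{root} if it is a multiple of~$2^{d-1}$. There are at most~$K$ roots. Every other round~$t$ has the parent~$\rho(t)=t-2^j$, where~$2^j$ is the largest power of two dividing~$t$. Take independent~$\xi_t\sim N(0,\sigma^2)$ with~$\sigma^2=1/(64d)$, and set
\begin{equation*}
 Z_t=\xi_t\quad\text{for a root},
 \qquad Z_t=Z_{\rho(t)}+\xi_t\quad\text{otherwise}\,.
\end{equation*}
Fix~$0<\varepsilon\le1/4$, and let~$\clip$ be the projection of~$\mathbb R$ onto~$[0,1]$. For~$i\in\{0,1,\ldots,K\}$, experiment~$i$ uses the losses
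\begin{equation*}
 \ell_{t,a}=\clip\bigl(\tfrac12+Z_t-\varepsilon\ind_{\{a=i\}}\bigr)\,.
\end{equation*}
Write~$\Pp_i$ and~$\E_i$ for probability and expectation in this experiment. In experiment~$0$ all arms have the same losses.

\begin{lemma}\label{lem:information}
For any learner, if~$\nu=\E_0S_T$, then
\begin{equation*}
 \frac1K\sum_{i=1}^K\E_iR_T
 \ge\varepsilon T\left(\frac14-4\varepsilon\sqrt{d+\frac{2d^2\nu}{K}}\right)\,.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Divergence.}
In experiment~$i$, put~$X_t=Z_t-\varepsilon\ind_{\{A_t=i\}}$, and let~$\mu_i$ be the joint law of the learner's random seed and~$X_0,\ldots,X_{T-1}$. The learner observes~$\clip(\frac12+X_t)$, so~$A_t$ is a function of the seed and~$X_0,\ldots,X_{t-1}$, and this function does not depend on~$i$. We have
\begin{equation*}
 X_t=X_{\rho(t)}-\varepsilon\Delta_t^i+\xi_t,
 \qquad
 \Delta_t^i=\ind_{\{A_t=i\}}-\ind_{\{A_{\rho(t)}=i\}}\,,
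\end{equation*}
where the terms involving~$\rho(t)$ are omitted at a root. Here~$\Delta_t^0=0$, and~$\xi_t$ is independent of the past. The chain rule for relative entropy therefore gives
\begin{equation*}
 \KL(\mu_0\Vert\mu_i)=\frac{\varepsilon^2}{2\sigma^2}\,\E_0\sum_t(\Delta_t^i)^2\,.
\end{equation*}
At a root,~$\sum_{i=1}^K(\Delta_t^i)^2=1$. At any other round this sum is~$2\cdot\ind_{\{A_t\ne A_{\rho(t)}\}}$, which is at most twice the number of switches in~$(\rho(t),t]$. These intervals have fewer than~$d$ different lengths, and intervals of equal length are disjoint. Each switch thus lies in fewer than~$d$ of them, and~$\sum_{i=1}^K\KL(\mu_0\Vert\mu_i)\le32d\varepsilon^2(K+2d\nu)$. By Pinsker's inequality~$\TV\le\sqrt{\KL/2}$ and concavity of the square root,
\begin{equation}\label{eq:tv}
 v:=\frac1K\sum_{i=1}^K\TV(\mu_0,\mu_i)
 \le4\varepsilon\sqrt{d+\frac{2d^2\nu}{K}}\,.
\end{equation}

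\emph{Regret.}
Passing to a parent clears one of the last~$d-1$ binary digits, so~$Z_t$ is a sum of at most~$d$ increments. Its variance is at most~$1/64$, and Chebyshev's inequality gives~$\Pp_i(|Z_t|>1/4)\le1/4$. In experiment~$i\ge1$, the difference~$\ell_{t,A_t}-\ell_{t,i}$ is never negative, and it equals~$\varepsilon$ when~$A_t\ne i$ and~$|Z_t|\le1/4$. Hence
\begin{equation*}
 \E_i[\ell_{t,A_t}-\ell_{t,i}]
 \ge\varepsilon\left(\frac34-\Pp_i(A_t=i)\right)
 \ge\varepsilon\left(\frac34-\Pp_0(A_t=i)-\TV(\mu_0,\mu_i)\right)\,.
\end{equation*}
The average of the right side over~$i\in[K]$ is~$\varepsilon(\frac34-\frac1K-v)\ge\varepsilon(\frac14-v)$. Sum over~$t$ and apply~\eqref{eq:tv}.
\end{proof}

\subsection{From information to switching cost}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cost}]
Fix a learner, and choose
\begin{equation*}
 \Gamma=\min\left\{T,\left(\frac{KT^2}{d^2}\right)^{1/3}\right\},
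 \qquad\varepsilon=\frac{\Gamma}{56T}\,.
\end{equation*}
In experiment~$0$ the regret is zero and the expected cost is~$\nu$. If~$\nu>\Gamma$, some loss table therefore costs more than~$\Gamma$.

Suppose~$\nu\le\Gamma$. Then~$(\Gamma/T)^2d^2\nu/K\le\Gamma^3d^2/(KT^2)\le1$. We also have~$(\Gamma/T)^2d\le1$. For~$d=1$ this follows from~$\Gamma\le T$, and for~$d>1$ we have~$K<T$ and so~$\Gamma/T\le d^{-2/3}$. Consequently
\begin{equation*}
 4\varepsilon\sqrt{d+\frac{2d^2\nu}{K}}\le\frac{4\sqrt3}{56}<\frac18\,.
\end{equation*}
By Lemma~\ref{lem:information}, some loss table has regret at least~$\varepsilon T/8=\Gamma/448$.

In both cases the learner's worst cost is at least~$\Gamma/448$. Finally,~$2^d\le\max\{2,4T/K\}\le(2+T/K)^2$, so~$d\le3\log(2+T/K)$ and~$\Gamma\ge3^{-2/3}G_{T,K}$. This gives~$\mathcal V_{T,K}\ge G_{T,K}/1000$.
\end{proof}

\section*{AI disclosure}
The proofs and the text of this paper were produced by a large language model.

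\end{document}
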